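\documentclass{article}
\usepackage{palatino}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\title{An Elementary Privacy Proof for the\\ Sketched Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sketched Gaussian Mechanism (SGM) projects clipped gradients to $b$ dimensions with a Gaussian matrix and then adds Gaussian noise. The main theorem of Li, Chen and Banerjee states that $T$ steps of SGM at sampling rate $q$ are $(\epsilon,\delta)$-differentially private with a noise variance proportional to $1/\sqrt b$. Their argument passes through R\'enyi privacy, conversion to approximate privacy, amplification by subsampling, and strong composition.

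We give a short proof that uses none of these tools. An explicit signed weight turns the run on one dataset into the run on its neighbor, and the binomial theorem shows that this weight is close to $1$. The proof gives the original noise level, for every $b$, whenever $\epsilon=O(\log^2(2qT/\delta))$. Beyond that range the original statement is false. There the same proof gives a corrected noise level, and an example shows that the correction is optimal up to a constant.
\end{abstract}

\section{Introduction}
Private federated learning (FL) often modifies a client's update twice: a sketch shortens it, and Gaussian noise conceals it. When the sketching matrix stays hidden, its randomness helps with concealment too. Li, Chen and Banerjee~\cite{LCB} quantify this effect for their Sketched Gaussian Mechanism (SGM). Their main theorem~\cite[Section 3.2]{LCB} asserts that, for some constants $c_3,c_4$ and all $\epsilon\le c_3q\sqrt T$, training for $T$ steps with sampling rate $q$, clipping threshold $\tau$ and sketching dimension $b$ is $(\epsilon,\delta)$-differentially private once the noise variance satisfies
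\begin{equation}\label{eq:original}
 \sigma^2\ \ge\ \frac{c_4\,q\tau^2\sqrt T\,L}{\sqrt b\,\epsilon},
 \qquad\text{where } L=\log\frac{2qT}{\delta}.
\end{equation}

Their proof computes a R\'enyi divergence, studies its monotonicity and estimates it, converts the result to approximate privacy, and optimizes the R\'enyi order. It then invokes a subsampling theorem and the strong composition theorem.

In this paper we replace that chain by one change of measure. We write down a product $\Lambda=\prod_t(1+Z_t)$ that reweights the run on a dataset into the run on its neighbor, and we bound one even moment of $\Lambda-1$. The simplification comes from \textbf{allowing the weight to be negative}. The true likelihood ratio of a step is a quotient of Gaussian mixtures over all batches. In contrast, $Z_t$ involves only three Gaussian densities, and it displays the gain $q$ from subsampling as an explicit factor. No theorem about differential privacy is needed. We use only the binomial theorem, the inequalities of H\"older and Minkowski, and the moment generating function of a chi-square variable.

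The statement itself needs one correction: $L$ in~\eqref{eq:original} must become $\max\{L,\sqrt\epsilon\}$. This changes nothing when $\epsilon\le L^2$. We prove the corrected statement over the whole original range of parameters, and we show that no constants $c_3,c_4$ make the uncorrected one true.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:dp} states the guarantee and the lemmas behind it, Section~\ref{sec:fl} describes its scope in FL, and Section~\ref{sec:con} concludes. Appendix~\ref{app:proofs} contains the proofs.

\section{Related Work}\label{sec:related}
\textbf{Privacy from Sketching.} Blocki et al.~\cite{BBDS} showed that a hidden Gaussian projection can provide differential privacy. Sheffet~\cite{Sheffet} developed this idea, and Lev et al.~\cite{Lev} gave a sharp R\'enyi analysis of a single noisy sketch of a data matrix. Hu et al.~\cite{Hu} study the related multiplication by $R^\top R$. The closest work is~\cite{LCB}, which contains the only earlier argument we know for the theorem considered here. We keep its starting observation: a step of SGM outputs a centered Gaussian, and one record changes the variance by a factor close to $1$.

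\noindent\textbf{Subsampling.} Splitting batches according to whether they contain the changed record, and coupling the two cases, is standard; see Balle, Barthe and Gaboardi~\cite{BBG}. Moments of a difference of two densities divided by a third are the ternary Pearson--Vajda divergences of Wang, Balle and Kasiviswanathan~\cite{WBK}, who use them to bound the R\'enyi privacy of a subsampled step. We use that quotient directly as a weight, so no divergence between mixtures has to be estimated.

\noindent\textbf{Moment Methods.} A binomial expansion whose linear term vanishes appears in the moments accountant of Abadi et al.~\cite{Abadi} and in~\cite{WBK}. R\'enyi privacy~\cite{Mironov} tracks uncentered moments of the likelihood ratio, and Canonne, Kamath and Steinke~\cite{CKS} turn such a moment into a bound on $\delta$ by a pointwise inequality. Lemma~\ref{lem:weight} is a centered variant of that step. Lemma~\ref{lem:product} adapts the classical proof of Bernstein's inequality to products.

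\section{Privacy Guarantee of SGM}\label{sec:dp}
We first recall the setting of~\cite{LCB}, writing $\sigma,\epsilon,\delta$ for their $\sigma_g,\epsilon_p,\delta_p$.

\begin{definition}[SGM~\cite{LCB}]
SGM maps $g\in\R^d$ to $Rg+\xi$. Here $R\in\R^{b\times d}$ has independent centered Gaussian entries of variance $1/b$, and $\xi\sim\mathcal N(0,\sigma^2I_b)$ is independent of $R$.
\end{definition}

\begin{algorithm}[ht]
\caption{Training with SGM~\cite[Algorithm 1]{LCB}}\label{alg:sgm}
\textbf{Input:} a dataset $D=(x_1,\dots,x_n)$, a loss $\mathcal L$, and a batch size $m=qn$.
\begin{algorithmic}
\STATE Choose $\theta_0$ independently of $D$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a uniform $m$-subset $B_t\subseteq[n]$, a matrix $R_t$, and noise vectors $\xi_{t,i}$, all afresh.
\STATE Let $\hat g_t(x)$ be $\nabla\mathcal L(\theta_t,x)$ clipped to Euclidean norm at most $\tau$.
\STATE $Y_t\gets\sum_{i\in B_t}\bigl(R_t\hat g_t(x_i)+\xi_{t,i}\bigr)$
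\STATE $\theta_{t+1}\gets\texttt{OPT}(\theta_t,Y_t/m,\eta_t)$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\theta_T$.
\end{algorithm}

\begin{definition}[Differential privacy~\cite{DR}]
Two datasets are neighbors if they differ in one entry. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\PP(\mathcal M(D)\in E)\le e^\epsilon\,\PP(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

As in~\cite{LCB}, the update rule \texttt{OPT} is arbitrary. We condition throughout on $\theta_0$ and on any coins of \texttt{OPT}. Then $\theta_t$ is a function of $Y_0,\dots,Y_{t-1}$, the same function for every dataset. It therefore suffices to prove privacy of the transcript $Y=(Y_0,\dots,Y_{T-1})$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_b)$. The rows of $R_t$ are independent Gaussian vectors, so given the past and the batch, $Y_t$ has density $\varphi_{w_t}$ with
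\begin{equation}\label{eq:variance}
 w_t=m\sigma^2+\frac1b\Bigl\|\sum_{i\in B_t}\hat g_t(x_i)\Bigr\|^2 .
\end{equation}

\subsection{Warm Up: Privacy from a Signed Weight}
Fix neighbors $D,D'$, labeled so that they differ only in their last entries $x_n,x_n'$. Expectations $\E$ refer to the run on $D'$.

\begin{lemma}\label{lem:weight}
Let $\Lambda$ be an integrable real random variable such that $\PP_D(Y\in E)=\E[\Lambda\mathbf 1_{Y\in E}]$ for every event $E$. Then for every $\epsilon>0$ and every even $p\ge2$,
\[
 \PP_D(Y\in E)-e^\epsilon\,\PP_{D'}(Y\in E)\ \le\ \frac{\E(\Lambda-1)^p}{(e^\epsilon-1)^{p-1}} .
\]
\end{lemma}
\begin{proof}
The left side is $\E[(\Lambda-e^\epsilon)\mathbf 1_{Y\in E}]$. For real $x$ and $y>0$ we have $\max\{x-y,0\}\le x^p/y^{p-1}$. Apply this with $x=\Lambda-1$ and $y=e^\epsilon-1$.
\end{proof}

The weight need not be positive, and it may depend on randomness that the transcript hides, such as the batches. We use both freedoms.

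\subsection{Main Result: Privacy Analysis by a Central Moment}
\begin{theorem}\label{thm:main}
Let $0<\epsilon\le q\sqrt T$ and $\delta>0$, and put $L=\log(2qT/\delta)$. Algorithm~\ref{alg:sgm} is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:main}
 \sigma^2\ \ge\ \frac{4000\,q\tau^2\sqrt T\,\max\{L,\sqrt\epsilon\}}{\sqrt b\,\epsilon}.
\end{equation}
When $\delta\ge qT$, no condition on $\sigma$ is needed.
\end{theorem}

\begin{remark}
For $\epsilon\le L^2$ this is exactly~\eqref{eq:original}, with $c_3=1$ and $c_4=4000$. For scale, $L^2>148$ when $\delta\le10^{-5}$ and $qT\ge1$. More generally, \eqref{eq:original} holds for $\epsilon\le KL^2$, $K\ge1$, with $c_4=4000\sqrt K$.
\end{remark}

\paragraph{The weight.} Run the algorithm on $D'$. At step $t$, form $A_t$ by deleting one index from $B_t$: delete $n$ if it is present, and a uniformly random index otherwise. By symmetry, $A_t$ is a uniform $(m-1)$-subset of $[n-1]$. Let $w_t$ be the variance~\eqref{eq:variance} of the batch actually drawn. Let $u_t$ and $u_t'$ be the values it would take if the deleted record were replaced by $x_n$ and by $x_n'$, respectively. Define
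\begin{equation}\label{eq:weight}
 Z_t=q\,\frac{\varphi_{u_t}(Y_t)-\varphi_{u'_t}(Y_t)}{\varphi_{w_t}(Y_t)},
 \qquad \Lambda_t=\prod_{j<t}(1+Z_j).
\end{equation}
Let $\cF_t$ be generated by all the randomness before step $t$. The theorem follows from the next three lemmas and a choice of $p$; see Appendix~\ref{app:main}.

\begin{lemma}[Change of measure]\label{lem:change}
We have $\E[Z_t\mid\cF_t]=0$, and $\PP_D(Y\in E)=\E[\Lambda_T\mathbf 1_{Y\in E}]$ for every event $E$.
\end{lemma}

The three variances agree up to a relative error of order $\tau^2/(b\sigma^2)$, while $\|Y_t\|^2/w_t$ fluctuates on the scale $\sqrt b$. The product of these scales accounts for the factor $1/\sqrt b$.

\begin{lemma}[One step]\label{lem:step}
Let $\kappa=16\tau^2/(\sqrt b\,\sigma^2)$. Then $\E[|Z_t|^k\mid\cF_t]\le k!\,(4q\kappa)^k$ for all integers $2\le k\le1/\kappa$.
\end{lemma}

\begin{lemma}[Many steps]\label{lem:product}
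Let $p\ge2$ be even. Suppose that $\E[Z_t\mid\cF_t]=0$ and $\E[|Z_t|^k\mid\cF_t]\le k!\,\rho^k$ for all $t$ and all integers $2\le k\le p$. If $a>0$ and $s:=p\rho(1+1/a)\le1/2$, then $\E(\Lambda_T-1)^p\le a^pe^{2Ts^2}$.
\end{lemma}

\subsection{Necessity of the Correction}
The following example plays no part in the proof of Theorem~\ref{thm:main}. It shows that the term $\sqrt\epsilon$ in~\eqref{eq:main} has the right order already for batches of size one, whatever $n$ and $b$ are. Its proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $m=1$ and $\epsilon\ge1$, and suppose that
\[
 \frac{\tau^2}{\sqrt b}\ \le\ \sigma^2\ \le\ \frac{q\tau^2\sqrt T\,\sqrt\epsilon}{12\sqrt b\,\epsilon}.
\]
Then, for a suitable loss and update rule, Algorithm~\ref{alg:sgm} is not $(\epsilon,1/2)$-DP.
\end{proposition}

\begin{remark}
Fix any $c_3,c_4>0$, any $n$ and $b$, and any $\delta\le1/2$. Take $m=1$, $\epsilon=c_3q\sqrt T$, and equality in~\eqref{eq:original}. As $T\to\infty$, the variance $\sigma^2$ grows like $\log T$. The lower limit in Proposition~\ref{prop:lower} is constant and the upper limit grows like $T^{1/4}$. Hence the uncorrected statement fails for large $T$.
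\end{remark}

\begin{remark}
The discrepancy arises in the last step of~\cite[Appendix B.2]{LCB}. The quadratic term of strong composition is of order $\epsilon^2/L$ there, so it can be absorbed only if $\epsilon=O(L)$. Theorem~\ref{thm:main} also covers two other cases that this calculation misses. For $b\le L$, the R\'enyi divergence at the chosen order can be infinite. For $qT<1$, strong composition yields the factor $\sqrt{L\log(2/\delta)}$, which exceeds $L$.
\end{remark}

\section{Application in FL}\label{sec:fl}
The proof uses only two properties of $\hat g_t(x)$: its norm is at most $\tau$, and it is determined by $x$ and the earlier transcript. We may therefore take $x$ to be a client's whole dataset and $\hat g_t(x)$ its clipped local update, after conditioning on the seeds of local training. Theorem~\ref{thm:main} then gives client-level privacy of the aggregated sketches, provided that the matrices $R_t$ are neither revealed nor used again.

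This proviso excludes the algorithm Fed-SGM of~\cite[Section 4]{LCB}, whose update uses $R_t^\top Y_t$, and it cannot be dropped. Consider one client and one round, with update $g\in\{0,\tau e_1\}$. The first coordinate of $R^\top(Rg+\xi)$ has mean $g_1$ and variance $2g_1^2/b+\sigma^2$. If $\sigma^2=O(1/\sqrt b)$, this coordinate identifies $g$ with probability tending to $1$ as $b\to\infty$.

\section{Conclusion}\label{sec:con}
The privacy of SGM follows from one central moment of an explicit signed weight. Subsampling enters through an identity and composition through the binomial theorem. The argument treats all sketching dimensions and all admissible privacy levels at once. We have not optimized the constant, and numerical calibration of the noise would call for finer estimates.

\appendix
\section{Privacy Analysis}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

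\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $P_t$ and $P_t'$ be the densities of $Y_t$ under $D$ and $D'$, given the same earlier transcript. Batches that omit $n$ contribute equally to both. The other batches have total probability $q$ and are distributed as $A_t\cup\{n\}$. Hence $P_t(y)-P_t'(y)=q\,\E[\varphi_{u_t}(y)-\varphi_{u_t'}(y)\mid\cF_t]$.

Given $\cF_t,B_t,A_t$, the density of $Y_t$ is $\varphi_{w_t}$, which cancels the denominator of $Z_t$. Thus $\E[|Z_t|\mid\cF_t]\le2q$, and for bounded $f$,
\[
 \E[(1+Z_t)f(Y_t)\mid\cF_t]=\int fP_t'+\int f\,(P_t-P_t')=\int fP_t .
\]
Taking $f=1$ gives the first claim. Applying the identity to $\E[\Lambda_T\mathbf 1_{Y\in E}]$ for $t=T-1,\dots,0$ in turn gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on $\cF_t,B_t,A_t$. Write $w=w_t$, and let $u$ be either $u_t$ or $u_t'$. The gradient sums defining $u$ and $w$ have norm at most $m\tau$ and are at distance at most $2\tau$, so $|u-w|\le4m\tau^2/b$. Since $u\ge m\sigma^2$, the number $h=1-w/u$ satisfies $|h|\le\kappa/(4\sqrt b)$. Now
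\[
 \ell:=\log\frac{\varphi_u(Y_t)}{\varphi_w(Y_t)}=\frac b2\log(1-h)+\frac h2\cdot\frac{\|Y_t\|^2}{w},
 \qquad \frac{\|Y_t\|^2}{w}\sim\chi^2_b .
\]
For $\lambda=\pm2/\kappa$ we have $|\lambda|\ge1$ and $|\lambda h|\le1/(2\sqrt b)$. Using $\E e^{x\chi_b^2/2}=(1-x)^{-b/2}$ and $|\log(1-x)+x|\le x^2$, both valid for $|x|\le1/2$, we get
\[
 \log\E e^{\lambda\ell}=\frac b2\bigl(\lambda\log(1-h)-\log(1-\lambda h)\bigr)
 \le\frac b2\bigl(|\lambda|h^2+\lambda^2h^2\bigr)\le\frac14 .
\]
So $\E e^{2|\ell|/\kappa}\le2e^{1/4}\le2^k$. Since $|\ell|^k\le k!\,\kappa^ke^{|\ell|/\kappa}$ and $k\le1/\kappa$,
\[
 \E|e^\ell-1|^k\le\E\bigl[|\ell|^ke^{k|\ell|}\bigr]\le k!\,\kappa^k\,\E e^{2|\ell|/\kappa}\le k!\,(2\kappa)^k .
\]
Finally, $Z_t/q$ is the difference of two such variables $e^\ell-1$, so Minkowski's inequality gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Put $X_t=\Lambda_t-1$, so that $X_0=0$ and $X_{t+1}=X_t+\Lambda_tZ_t$. Suppose that $\|X_t\|_{L^p}\le N$ for some $N\ge a$. Then $\|\Lambda_t\|_{L^p}\le N+1\le N(1+1/a)$. Expand $X_{t+1}^p$ and condition on $\cF_t$. The term linear in $Z_t$ vanishes. By $\binom pk k!\le p^k$ and H\"older's inequality,
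\[
 \E X_{t+1}^p\le N^p+\sum_{k=2}^p(p\rho)^k\,\E\bigl[|X_t|^{p-k}|\Lambda_t|^k\bigr]
 \le N^p\Bigl(1+\sum_{k\ge2}s^k\Bigr)\le N^pe^{2s^2}.
\]
Induction, starting from $N=a$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With shared randomness, the runs on $D$ and $D'$ coincide unless some batch contains $n$, which has probability at most $qT$. This settles the case $\delta\ge qT$.

Otherwise $L>\log2>2/3$, so $H=\max\{L,\sqrt\epsilon\}$ satisfies $\sqrt{1+\epsilon}\le2H$. Let $p$ be the least positive even integer with $(p-1)(1+\epsilon)\ge4L$. Minimality of $p$ and the hypothesis~\eqref{eq:main} give, respectively,
\[
 p(1+\epsilon)\le4L+3(1+\epsilon)\le10H\sqrt{1+\epsilon},
 \qquad
 \kappa\le\frac{\epsilon}{250\,q\sqrt T\,H}.
\]
As $\epsilon\le q\sqrt T$, we have $p\le10H\le1/\kappa$. So Lemmas~\ref{lem:change} and~\ref{lem:step} supply the moment hypotheses of Lemma~\ref{lem:product} with $\rho=4q\kappa$. Take $a=\epsilon/2$. Since $1+\epsilon\le2T$,
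\[
 s=4q\kappa\,\frac{p(2+\epsilon)}{\epsilon}
 \le\frac{8\,p(1+\epsilon)}{250\sqrt T\,H}
 \le\frac13\sqrt{\frac{1+\epsilon}{T}}\le\frac12 .
\]
Lemma~\ref{lem:product} now gives $\E(\Lambda_T-1)^p\le(\epsilon/2)^pe^{(1+\epsilon)/4}$. Also $e^\epsilon-1\ge\epsilon e^{\epsilon/2}\ge(\epsilon/2)e^{(1+\epsilon)/2}$. By Lemmas~\ref{lem:weight} and~\ref{lem:change}, every event $E$ satisfies
\begin{align*}
 \PP_D(Y\in E)-e^\epsilon\,\PP_{D'}(Y\in E)
 &\le\frac\epsilon2\,e^{(1+\epsilon)/4-(p-1)(1+\epsilon)/2}\\
 &\le\frac\epsilon2\,e^{-(p-1)(1+\epsilon)/4}
 \le\frac\epsilon2\,e^{-L}=\frac{\epsilon\,\delta}{4qT}\le\delta .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
Take $\mathcal L(\theta,x)=x\langle\theta,e_1\rangle$, $D=(0,\dots,0,\tau)$ and $D'=(0,\dots,0)$. Let $\texttt{OPT}(\theta,y,\eta)=\eta\theta+\|y\|^2e_1$, with $\eta_0=0$ and $\eta_t=1$ afterwards. The output $\theta_T$ then reveals $S=\sum_t\|Y_t\|^2/\sigma^2$. Put $r=\tau^2/(b\sigma^2)$ and $\mu=qr\sqrt{bT}$. The hypotheses say that $r\le1/\sqrt b$ and $\mu^2\ge144\epsilon$. Consider the event $E=\{S\ge bT(1+qr/2)\}$.

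Under $D$, the variable $S$ is a sum of $T$ independent copies of $(1+r\beta)\chi_b^2$, where $\beta$ is an independent Bernoulli$(q)$ variable. Each copy has mean $b(1+qr)$ and variance at most $2b(1+r)^2+b^2r^2\le9b$. Chebyshev's inequality gives $\PP_D(E)\ge1-36/\mu^2\ge3/4$.

Under $D'$, we have $S\sim\chi^2_{bT}$. For $0\le x\le1$, the Chernoff bound reads
\[
 \PP\bigl(\chi_N^2\ge N(1+x)\bigr)\le\bigl((1+x)e^{-x}\bigr)^{N/2}\le e^{-Nx^2/8}.
\]
With $x=qr/2$, this gives $\PP_{D'}(E)\le e^{-\mu^2/32}\le e^{-4\epsilon}$. Therefore $e^\epsilon\,\PP_{D'}(E)+1/2\le e^{-3}+1/2<\PP_D(E)$.
\end{proof}

\end{document}
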